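# Outliving the Data: A Threshold Theorem for Survival in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Misra, Kolobov and Cheng found that offline RL agents trained on wrong rewards can stay alive much longer than the policy that produced their data. Their explanation assumes that the data cover a policy that survives forever and that survival implies good performance. They asked how data should be filtered to exploit the effect. We show that, with deterministic dynamics, a long-lived policy arises by itself when failures are rare compared with the time they take to develop. A simple filter extracts it: delete the last $k+1$ transitions of every failed episode and clone the rest. Suppose no state predicts a failure exactly $\tau+1$ steps ahead with probability above $p$. If $p<\tau^\tau/(\tau+1)^{\tau+1}$, the clone's failure rate decays exponentially in $k$, and we determine the worst-case exponent. Above this threshold, every policy may be doomed. Given $N$ logged transitions whose episodes are long compared with the log's mixing time, maximum likelihood over a realizable policy class $\Pi$ attains a lifetime of order $N/\log|\Pi|$ and nearly the behavior's reward per step. It needs no rewards, value functions or coverage assumption on a target policy. The bound extends to stochastic dynamics with an explicit term for bad luck, and its rate is minimax optimal when that term vanishes.

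## 1 Introduction

An offline RL agent can outlive the episodes it learns from. On `hopper-medium`, the behavior policy falls after 457 steps on average. Li et al. [1] trained ATAC on this dataset with zero, random and negated rewards. Each time, the mean episode length exceeded 997 out of a possible 1000. They attributed this to a *survival instinct*: pessimism keeps the agent in the data support, and a positive bias in the data makes it profitable to stay there.

That account assumes that the data cover a policy that stays in the support forever, and that staying there is good. It does not explain why a log of failed episodes should have either property. Its condition on the algorithm is also verified only for tabular problems.

Other theory leaves the same gap. Guarantees for behavior cloning reproduce the demonstrator [2], including its mean lifetime $L$. Cloning only successful episodes [3], with success meaning survival for $H$ steps, requires about $e^{H/L}$ episodes when the hazard stays near $1/L$. Offline RL with function approximation assumes that the target policy is covered [4, 5].

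In this work we derive survival, coverage and return from properties of the behavior alone. The algorithm trims the end of each failed episode and then runs behavior cloning. Similar deletions are used heuristically in robotics [6]. We prove that trimming has a sharp threshold, given by a constant from the Lovász local lemma.

Two consequences follow. First, supervised learning can exceed its demonstrator's lifetime by a large factor, because the clone's lifetime scales with the total size of the log. Second, trimming answers the filtering question of [1] for this class of problems. It needs no reward, and its guarantees tolerate a bounded reweighting by any wrong reward. Appendix B discusses related work.

## 2 Background

**Notation.** The MDP has standard Borel spaces $\mathcal S,\mathcal A$, a transition kernel $P$, an initial law $d_0$ and an absorbing failure state $\dagger\notin\mathcal S$. The true reward $r\in[0,1]$ is zero at $\dagger$ and is hidden from the learner. The lifetime is $T=\min\{t:s_t=\dagger\}$. For the unknown behavior policy $\beta:\mathcal S\to\Delta(\mathcal A)$, define
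$$V_j(s)=\mathbb P^\beta_s(T>j),\qquad Q_j(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}V_j(s').$$
Both vanish at $\dagger$. Let $M$ be the sub-Markov kernel of $\beta$ on $\mathcal S$, so that $V_j=M^j1$. We write $\nu f=\int f\,d\nu$.

When $L=\mathbb E^\beta_{d_0}T$ is finite, the data distribution is $\mu=L^{-1}\sum_{t\ge0}d_0M^t$. It satisfies $\mu M\le\mu$. The behavior's reward per step is $\bar r=\mathbb E_{\mu\otimes\beta}[r]$.

The *log* runs $\beta$, records failures, and restarts from $d_0$ after each one. Its state kernel $\bar M\ge M$ has invariant law $\mu$. We observe $N$ consecutive transitions of the stationary log. Its mixing coefficient is
$$b(m)=\mathbb E_{s\sim\mu}\|\bar M^m(s,\cdot)-\mu\|_{\rm TV}.$$
Random actions can make the log mix even when $P$ is deterministic.

**Trimmed cloning.** Fix $k\ge1$. Keep step $t\le N-k-1$ if none of the transitions $t,\dots,t+k$ is a failure. Fit $\hat\pi$ to the kept state-action pairs by maximum likelihood over a finite class $\Pi$. The conditional law of a kept action is
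$$\pi_k(da|s)=\beta(da|s)\,\frac{Q_k(s,a)}{V_{k+1}(s)},$$
and $\pi_k$ is arbitrary where $V_{k+1}(s)=0$. The removal of terminal transitions in [1] corresponds to $k=0$.

**Wrong rewards.** A *$\Lambda$-tilt* of $\pi$ draws $a_t$ with probability proportional to $w_t(a)\pi(da|s_t)$. The weights $w_t(a)\in[1,\Lambda]$ may depend arbitrarily on the history and the data. This includes exponential weighting by a bounded critic trained on any reward, even one that pays for failure.

**Assumption.** Our structural condition limits how far ahead a failure can be foreseen.

**Definition 1.** For $\tau\ge1$, failures are *$(\tau,p)$-local* if $\mathbb P^\beta_s(T=\tau+1)\le p$ for every $s\in\mathcal S$.

Let $p_c=\tau^\tau/(\tau+1)^{\tau+1}$, which is about $1/(e\tau)$. For $0<p<p_c$, the equation $x^\tau(1-x)=p$ has two roots in $(0,1)$, which we write $\theta_-<\frac{\tau}{\tau+1}<\theta_+$.

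No learner can rescue a doomed initial state. Call $s$ *healthy* if $V_{j+1}(s)\ge\theta_+V_j(s)$ for $0\le j<\tau$. By induction on $j$, this holds whenever $\mathbb P^\beta_s(T=j)\le p$ for all $j\le\tau$.

## 3 Why a Learner Can Outlive Its Data

**Theorem 1 (Informal).** *Suppose the dynamics are deterministic and episodes do not start in danger.*

1. *If failures are $(\tau,p)$-local with $p<p_c$, the failure rate of $\pi_k$ is exponentially small in $k$. For $p>p_c$, there are instances where every policy fails in bounded time.*
2. *Suppose the log mixes in time $t_{\rm mix}$, that $t_{\rm mix}\log^2N\lesssim k\lesssim L$, and that $\pi_k\in\Pi$. Over any horizon $H\ge L$, the clone fails with probability $\iota=O(H\log|\Pi|/N)$ and earns at least $H(\bar r-O(k/L+\sqrt\iota))$.*

The behavior itself earns at most $L\bar r$, whatever the horizon. Complete proofs are in Appendix C.

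### 3.1 Intuitions for Trimming

Consider a robot that occasionally stumbles and falls a few steps later. Deleting the final transition leaves the stumble in the data. Deleting the final $k+1$ transitions keeps only actions that were followed by $k$ further steps of survival. The clone applies this lookahead again at every step.

This does not settle the matter, for two reasons. Locality allows arbitrarily long corridors from which failure is certain, so no finite $k$ removes every trap. The clone must also run far longer than a typical episode, and a direct comparison with the behavior over $H$ steps loses a factor exponential in $H$. The proof avoids this loss by renewing the comparison every $k$ steps.

### 3.2 The Survival Threshold

**Theorem 2.** *Let $P$ be deterministic, let failures be $(\tau,p)$-local with $0<p<p_c$, and let $s_0$ be healthy almost surely. For all $k,H\ge1$, every $\Lambda$-tilt of $\pi_k$ satisfies*
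$$\mathbb P(T\le H)\le\frac{6(k+1)H}{p}\left(\frac{\Lambda\theta_-}{\theta_+}\right)^k .$$

No mixing is assumed. The theorem therefore covers history-dependent behaviors, by taking the history as the state. Exponential decay persists under every wrong reward as long as $\Lambda<\theta_+/\theta_-$.

**Proof sketch.** Locality implies $V_{k+1}\ge\theta_+V_k-\theta_-^{k-\tau}$ at every state. The clone can therefore fail only after $V_k$ has dropped to about $\theta_-^k$. Until then, the expectation of $1/V_k$ after $k$ more steps is $O((\Lambda/\theta_+)^k)$, *whatever its current value*. Markov's inequality completes the argument.

**Example.** For $\tau=10$ and $p=1/500$, we have $\theta_-/\theta_+<0.59$. The behavior may fail about once every 500 steps. With $k=60$, the failure rate of $\pi_k$ is below $10^{-8}$ per step.

### 3.3 Learning from a Finite Log

An estimate of $\pi_k$ is useful only if $\pi_k$ stays where the data are. Mixing guarantees this. Outside a rare event and after a short initial period, the occupancy of $\pi_k$ is at most $1+O(k/L)$ times the data distribution. This one inequality gives both coverage and return. The following is a special case of Theorem 3 in Appendix C.

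**Corollary 1.** *Let $P$ be deterministic, $b(m)\le2^{-\lfloor m/t_{\rm mix}\rfloor}$ for an integer $t_{\rm mix}$, and $\delta\le1/3$. Suppose*
$$t_{\rm mix}\lceil2\log_2(N/\delta)\rceil^2\le k\le L/16,$$
*that $V_k(s_0)\ge\frac12$ almost surely, and that $\pi_k\in\Pi$. With probability at least $1-3\delta$, for all $H\ge L$, every $\Lambda$-tilt of $\hat\pi$ with $\Lambda^k\le2$ satisfies*
$$\mathbb P(T\le H)\le\iota=O\!\left(\frac{H\log(|\Pi|/\delta)}{N}\right),\qquad \frac1H\,\mathbb E\sum_{t<H}r_t\ge\bar r-O\!\left(\frac kL+k\log\Lambda+\sqrt\iota\right).$$

Theorem 3 also allows stochastic dynamics and misspecified classes. Corollary 2 shows that estimation errors can be tolerated throughout the range $p<p_c$.

### 3.4 Summary: Threshold, Exponent and Rate Are Optimal

**Proposition 1.**

1. *For $p>p_c$, there is a finite deterministic instance with $(\tau,p)$-local failures, and with $\mathbb P^\beta_{s_0}(T=j)\le p$ for all $j\le\tau$, in which every policy fails in bounded time.*
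2. *For $0<p<p_c$ and $x\in(\theta_+,1)$, there is a constant $K$ such that, for every $k$, some instance of Theorem 2 has $\mathbb E^{\pi_k}T\le k+1+K(x/\theta_-)^k$.*
3. *Let $N\ge2$, $1\le d\le N$ and $\tau\le k\le L/16$. There is a family of realizable instances with $|\Pi|=2^d$ and $V_k\ge\frac12$, in which the terms $b(k)$, $f_\tau$ and $\ell(1)$ of Theorem 3 vanish. For every learner, some member has expected failure probability at least $\frac1{16}\min\{1,Hd/N\}$ within $H$ steps.*

Learning also needs some condition beyond locality. Take a corridor of length $m$, with hazard $1/L$ at every step and an unknown safe action at its end. Its failures are local, but only about an $e^{-m/L}$ fraction of episodes reveal that action.

## 4 Comparison with Published Experiments

Corollary 1 describes a learner that keeps the behavior's reward rate for the whole horizon. This suggests multiplying the behavior's score by $1000/\text{length}$. The table applies this rule to the two `medium` locomotion datasets with falls, using numbers reported in [1].

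| Dataset | Behavior score | Behavior length | Rescaled score | ATAC (zero / random / negated) |
|---|---|---|---|---|
| `hopper-medium` | 44.3 | 457.2 | 96.9 | 94.0 / 92.3 / 91.5 |
| `walker2d-medium` | 62.0 | 839.6 | 73.8 | 76.6 / 76.8 / 72.7 |

The agreement is only suggestive. ATAC is a different algorithm, we ran no new experiments, and we have not verified our assumptions on these datasets.

## 5 Concluding Remarks

A log of failed episodes can contain a policy that almost never fails. Below the local-lemma threshold this is guaranteed for deterministic dynamics, and one round of trimming and cloning finds such a policy. An open question is whether a similarly simple filter can attain the best possible lifetime when the environment's noise causes most failures.

## A Limitations and Broader Impacts

**Limitations.** The sharp threshold is proved for deterministic dynamics. The $1/N$ rate is proved under mixing and a constant factor below the threshold. Its matching lower bound uses transition noise that does not affect survival. Realizability concerns the trimmed policy $\pi_k$ and does not follow from realizability of $\beta$. The learner needs to know when failures occurred. Our return guarantee preserves the behavior's reward rate, which need not be the optimal rate.

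**Broader impacts.** The clone learns to avoid whatever is recorded as a failure. If an operator's interruptions are recorded that way, it will also learn to avoid being interrupted.

## B Related Work

**The local lemma.** The constant $p_c$ is Shearer's threshold for $\tau$-dependent events on a line [7, 8]. The bound $V_j\ge\theta_+^j$ at healthy states is an ordered local-lemma argument in the style of Pegden [9]. That existence statement and the extremal sequence in Proposition 1(1) are classical in substance. Constructive versions use resampling [10], or a potential computed from a known list of forbidden words [11]. Our contribution is that a stationary policy with finite lookahead reaches the same threshold, with an exact exponent, and can be learned from logs.

**Conditioning on survival.** Conditioning over a moving window was studied by Arista et al. [12] for non-intersecting paths. An earlier version is Meirovitch's scanning method [13]. Liu et al. [6] discount the samples that precede human interventions. Russo [3] characterizes one round of success conditioning as a conservative improvement step, and Brun and Sun [14] analyze its iteration. Paster et al. [15] identified the role of luck in such methods. Rohatgi et al. [16] control long-horizon error in guided sampling by backtracking, which an irreversible failure rules out.

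**Offline RL and safety.** The guarantees of [1, 4, 5] compete with a policy that is assumed to be covered. Recent work learns viability sets by iterative pruning [17] or certifies the safety of curated trajectories [18]. We know of no earlier result that derives a lifetime of order $N/\log|\Pi|$ from short failed episodes with only a policy class.

**Tools.** Lemma 3 is a truncated form of the Hellinger chain rule [19]. The blocking argument follows Yu [20], and the likelihood bound is standard; see [2]. The fact that trimming preserves a Markov structure is a discrete case of killing at a co-optional time [21]. We prove the versions we need.

## C Technical Details of Section 3

### C.1 Definitions

Write $\mathsf h^2(\mathbb P,\mathbb Q)=1-\int\sqrt{d\mathbb P\,d\mathbb Q}$. We use the standard inequalities
$$\mathbb Q(F)\le2\mathbb P(F)+4\mathsf h^2(\mathbb P,\mathbb Q),\qquad\|\mathbb P-\mathbb Q\|_{\rm TV}\le\sqrt{2\mathsf h^2(\mathbb P,\mathbb Q)}.\tag{1}$$
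Let $g_\pi(s)=\mathsf h^2(\pi_k(\cdot|s),\pi(\cdot|s))$ where $V_{k+1}(s)>0$, and $g_\pi(s)=0$ elsewhere. The error on the kept steps is $\mathcal E(\pi)=\sum_{t\text{ kept}}g_\pi(s_t)$.

The *bad luck* along a path measures how far the transitions have reduced the survival probability below its expected value:
$$U_j=\prod_{u<j}\frac{Q_k(s_u,a_u)}{V_k(s_{u+1})},\qquad \ell(B)=\mathbb P^\beta_\mu\Big(\max_{j\le k}U_j>B\Big).$$
Here $0/0=0$ and $x/0=\infty$ for $x>0$, and $U$ is frozen once it equals $0$ or $\infty$. For deterministic dynamics, $U_j\in\{0,1\}$ and $\ell(1)=0$.

Finally, locality can be relaxed to an average over the data:
$$f_\tau=\mathbb E_{s\sim\mu}\big(\mathbb P^\beta_s(T=\tau+1)-2/L\big)_+ .$$
Since $\mathbb P^\beta_s(T=\tau+1)\le\bar M^\tau(1-V_1)(s)$ and $\mu(1-V_1)=1/L$, we have $f_\tau\le b(\tau)$.

### C.2 Formal Statement of the Learning Theorem

**Theorem 3.** *Consider any MDP with $L<\infty$. Let $1\le\tau\le k\le L/16$ and $N\ge4k$, and suppose $V_k(s_0)\ge\frac12$ almost surely. For $B,\Lambda\ge1$, put $\Gamma=B\Lambda^k/(1-6k/L)$. With probability at least $1-\delta-Nb(k)$, for all $B,\Lambda,H\ge1$ and all $\hat\pi\in\Pi$, every $\Lambda$-tilt of $\hat\pi$ satisfies*
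$$\mathbb P(T\le H)\le\iota:=c\,\Gamma^4(H+L)\left[\frac{\mathcal E(\hat\pi)+\log(|\Pi|/\delta)}N+L\big(2^{-k/\tau}+f_\tau\big)+b(k)+\ell(B)\right]$$
*and*
$$\frac1H\,\mathbb E\sum_{t<H}r_t\ge\bar r-(\Gamma^3-1)-\frac{2k}H-2\sqrt\iota ,$$
*where $c$ is an absolute constant. If $\pi_k\in\Pi$, the maximum likelihood estimator has $\mathcal E(\hat\pi)\le\log(|\Pi|/\delta)$ with probability at least $1-\delta$.*

Corollary 1 is trivial if $L>N$. Otherwise, take $B=1$ and $\tau=t_{\rm mix}\lceil2\log_2(N/\delta)\rceil$. Then $2^{-k/\tau}$, $f_\tau$ and $b(k)$ are each at most $(\delta/N)^2$. Moreover $\Gamma\le4$ and $\Gamma^3-1=O(k/L+k\log\Lambda)$, which proves the corollary.

The luck term can be small even when noise creates danger. Suppose each step is independently difficult with probability $q$, and at difficult steps the behavior takes an immediately fatal action half the time. Then $\ell(2^n)\le(kq)^{n+1}/(n+1)!$.

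**Corollary 2.** *In the setting of Theorem 2, suppose $L<\infty$ and $M^m(s,\cdot)\le C\mu$ for all $s$ and some $m<k$. Any policy $\hat\pi$ with test error $\varepsilon=\mu(V_{k+1}g_{\hat\pi})$ satisfies*
$$\mathbb P(T\le H)\le c\,\theta_+^{-k}\Big[\frac{kH}{p}\,\theta_-^k+\theta_+^{-m}(CH+L)\,\varepsilon\Big].$$

When $\theta_-^k$ is of order $\varepsilon$, the failure rate is $\tilde O(\varepsilon^{\,1-\log\theta_+/\log\theta_-})$. This exponent is positive for every $p<p_c$.

### C.3 Technical Lemmas

**Lemma 1 (Survival curves).** *Let $0<p<p_c$. Define*
$$\phi(s)=(\mathbb P^\beta_s(T=\tau+1)-p)_+,\qquad Z_j=\theta_+V_j-V_{j+1},\qquad Y_j=(Z_j-\theta_-^{j-\tau})_+ .$$

*(a) If $\phi\equiv0$, then $Y_j\equiv0$ for all $j$, and $Z_j(s)\le0$ for all $j$ at every healthy $s$.*

*(b) If $L<\infty$, then $\mu Y_j\le3\mu\phi$ for all $j$.*

*Proof.* For $j\ge\tau$,
$$V_j-V_{j+1}=M^{j-\tau}(V_\tau-V_{\tau+1})\le pV_{j-\tau}+M^{j-\tau}\phi .$$
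Substitute $p=(1-\theta_+)\theta_+^\tau$ and put $\alpha_i=(1-\theta_+)\theta_+^{i-1}>0$. Telescoping gives
$$Z_j\le(1-\theta_+)(\theta_+^\tau V_{j-\tau}-V_j)+M^{j-\tau}\phi=\sum_{i=1}^\tau\alpha_iZ_{j-i}+M^{j-\tau}\phi.\tag{2}$$
The sequence $v_j=\theta_-^j$ satisfies $v_j-v_{j+1}=pv_{j-\tau}$. The same computation, now with equality, gives $\theta_-^j=\sum_i\alpha_i\theta_-^{j-i}$. Therefore
$$Y_j\le\sum_{i=1}^\tau\alpha_iY_{j-i}+M^{j-\tau}\phi\qquad(j\ge\tau).$$
For $j<\tau$ we have $Y_j=0$, because $Z_j\le1$. Part (a) follows by induction from this inequality and from (2).

For (b), use $\mu M\le\mu$ and $\sum_i\alpha_i=1-\theta_+^\tau$. Induction gives $\mu Y_j\le\theta_+^{-\tau}\mu\phi$, and $\theta_+^{-\tau}\le(1+1/\tau)^\tau\le3$. ∎

Fix $\theta\in(0,1)$ and $B\ge1$. Define
$$G=\{s\in\mathcal S:V_{k+1}(s)>\theta V_k(s)\},\qquad\lambda=\Lambda/\theta,$$
and let $R_j$ be the event that $s_0,\dots,s_{j-1}\in G$ and $U_1,\dots,U_j\le B$. Outside $G$,
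$$(\theta_+-\theta)V_k\le Z_k\le\theta_-^{k-\tau}+Y_k.\tag{3}$$

**Lemma 2 (Change of measure).** *Start a $\Lambda$-tilt of $\pi_k$ at a state $s$ with $V_k(s)>0$. Relative to the behavior started at $s$:*

*(a) on $R_j$, the path up to $s_j$ has density at most $B\lambda^jV_k(s_j)/V_k(s)$;*

*(b) on $R_j\cap\{s_j\in G\}$, the path up to $s_{j+1}$ has density at most $B\lambda^{j+1}Q_k(s_j,a_j)/V_k(s)$.*

*Proof.* At $s_u\in G$, the likelihood ratio of the action is at most
$$\Lambda\frac{Q_k(s_u,a_u)}{V_{k+1}(s_u)}\le\lambda\frac{Q_k(s_u,a_u)}{V_k(s_u)}.$$
If one of these factors vanishes, so does the density. Otherwise their product over $u<j$ is $\lambda^jU_jV_k(s_j)/V_k(s)$, which gives (a). One more factor gives (b). ∎

Tilts may depend on the history, so Lemma 2 also applies from any later time, conditionally on the past.

**Lemma 3 (Comparison of processes).** *Let $\mathbb P,\mathbb Q$ be laws of $(x_0,\dots,x_H)$ with the same law of $x_0$. Let $h_t$ be the squared Hellinger distance between their conditional laws of $x_{t+1}$ given the past. Then*
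$$\mathsf h^2(\mathbb P,\mathbb Q)\le12\eta,\qquad\eta=\mathbb E_{\mathbb P}\min\Big\{1,\sum_{t<H}h_t\Big\}.$$

*Proof.* Let $W_t$ be the product of the square roots of the first $t$ conditional likelihood ratios, using absolutely continuous parts. Under $\mathbb P$, the conditional mean of $W_{t+1}$ is $W_t(1-h_t)$, the process $W_t^2$ is a supermartingale, and $\mathsf h^2(\mathbb P,\mathbb Q)=1-\mathbb EW_H$.

Let $\zeta$ be the first $t<H$ with $W_t>2$ or $h_0+\dots+h_t>1$, and let $\zeta=H$ if there is none. Then
$$1-\mathbb EW_\zeta=\mathbb E\sum_{t<\zeta}W_th_t\le2\eta,\qquad\mathbb E(W_\zeta-1)^2\le2-2\mathbb EW_\zeta\le4\eta.$$
Since $w\le2(w-1)^2$ for $w>2$,
$$\mathbb E[W_\zeta;\zeta<H]\le8\eta+2\,\mathbb P\Big(\sum_th_t>1\Big)\le10\eta.$$
Finally, $1-\mathbb EW_H\le1-\mathbb EW_\zeta+\mathbb E[W_\zeta;\zeta<H]$. ∎

### C.4 Proofs of Theorem 2 and Corollary 2

Take $B=1$ and $\theta=\theta_+k/(k+1)$. Let $\sigma$ be the first time the state lies outside $G$. The dynamics are deterministic, so from $G$ the tilted policy moves to a state with $V_k>0$. Hence $T\le H$ implies $\sigma<H$.

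We claim that for every $t$,
$$\mathbb E\big[1/V_k(s_t);\ \sigma\ge t\big]\le\lambda^k.\tag{4}$$
For $t\ge k$, condition on the past at time $t-k$, where the state is some $s\in G$. Lemma 2(a) bounds the conditional expectation by
$$\frac{\lambda^k\,\mathbb P^\beta_s(V_k(s_k)>0)}{V_k(s)}\le\frac{\lambda^k\,\mathbb P^\beta_s(T>k)}{V_k(s)}=\lambda^k.$$
For $t<k$, apply Lemma 2(a) from time $0$ and use Lemma 1(a) at the healthy state $s_0$. The bound is $\lambda^tV_t(s_0)/V_k(s_0)\le\lambda^t\theta_+^{t-k}\le\lambda^k$. This proves (4).

We have $\theta_+\ge\frac12$ and $\theta_-^\tau\ge p$. By (3) and Lemma 1(a), on $\{\sigma=t\}$,
$$V_k(s_t)\le2(k+1)\theta_-^k/p.$$
Combining this with (4) and $\lambda^k\le e(\Lambda/\theta_+)^k$ gives
$$\mathbb P(\sigma=t)\le\frac{2e(k+1)}p\Big(\frac{\Lambda\theta_-}{\theta_+}\Big)^k.$$
Summing over $t<H$ proves Theorem 2. ∎

For Corollary 2, take $\Lambda=1$. If $t\ge m$, apply Lemma 2(b) from time $t-m$ and then (4):
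$$\mathbb E[g_{\hat\pi}(s_t);\sigma>t]\le C\lambda^{m+k+1}\varepsilon.$$
For $t<m$, apply Lemma 2(b) from time $0$. Since $V_k(s_0)\ge\theta_+^k$ and $\sum_td_0M^t=L\mu$, these times contribute at most $L\lambda^{m+k+1}\varepsilon$ in total. Also $\lambda^{m+k+1}\le2e^2\theta_+^{-m-k}$.

Let $\mathbb P$ follow $\pi_k$ before $\sigma$ and $\hat\pi$ afterwards, and let $\mathbb Q$ follow $\hat\pi$ throughout. Lemma 3 and (1) give the claim. ∎

### C.5 Proof of Theorem 3

**Step 1: parameters.** Put $p=2/L$ and $\theta=1-3p$, so that $p\tau\le\frac18$ and $B\lambda^k\le\Gamma$. The polynomial $x^\tau(1-x)$ is at least $3p/2$ at $x=1-2p$, and at least $1/(4\tau)>p$ at $x=2^{-1/\tau}$. Hence $p<p_c$, $\theta_+>1-2p$ and $\theta_-<2^{-1/\tau}$. By (3) and Lemma 1(b),
$$\mu(V_k1_{G^c})\le2L\big(2^{-k/\tau}+f_\tau\big).\tag{5}$$

**Step 2: coverage.** Fix the tilt weights and run the corresponding tilt of $\pi_k$. Split time into blocks of length $k$, and write $R^i_j$ for the event $R_j$ applied to the path from time $ik$.

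We construct decreasing events $F_i$, starting with the whole space $F_0$, and measures
$$\rho_i(ds)=\mathbb P(s_{ik}\in ds,\ F_i)/V_k(s).$$
Write $|\rho_i|$ for the total mass. Given $F_i$, define $\rho'$ in the same way from $s_{(i+1)k}$ and the event $F_i\cap R^i_k$. Lemma 2(a) gives $\rho'\le\Gamma\rho_iM^k$. In particular,
$$|\rho'|\le\Gamma\rho_iV_k=\Gamma\,\mathbb P(F_i)\le\Gamma.$$
Let $D(s,\cdot)=(\bar M^k(s,\cdot)-\mu)_+$, so that $\mu D1=b(k)$. Then $\rho'\le\Gamma|\rho_i|\mu+\Gamma\rho_iD$.

Set $\rho_{i+1}=\min\{\rho',\Gamma|\rho_i|\mu\}$. Using an independent coin, retain a path of $F_i\cap R_k^i$ with probability $(d\rho_{i+1}/d\rho')(s_{(i+1)k})$, and call the retained event $F_{i+1}$. The coins are used only in the analysis. The probability discarded is at most $\Gamma\rho_iD1$. By construction,
$$\rho_0\le2d_0,\qquad\rho_1\le2\Gamma\mu,\qquad\rho_i\le\Gamma^2\mu\quad(i\ge2).\tag{6}$$
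Since $\sum_jd_0M^j=L\mu$ and $\mu M\le\mu$,
$$\sum_{0\le i\le H/k}\ \sum_{j<k}\rho_iM^j\le2\Gamma^2(H+L)\mu.\tag{7}$$

**Step 3: survival of the tilted target.** Call $t=ik+j$, with $0\le j<k$, *regular* if $F_i\cap R^i_j$ holds and $s_t\in G$. Let $\sigma$ be the first irregular time. The regular times are exactly those before $\sigma$, and $\sigma\le T$. Regularity can end in block $i$ in three ways.

- The path leaves $G$. By Lemma 2(a), this has probability at most $\Gamma\sum_{j<k}\rho_iM^j(V_k1_{G^c})$.
- The block's bad luck exceeds $B$. Apply Lemma 2(b) at the first such step and use $Q_k\le1$. The probability is at most $\Gamma\int\rho_i(ds)\,\mathbb P^\beta_s(\max_{j\le k}U_j>B)$.
- The path is discarded. This has probability at most $\Gamma\rho_iD1$.

By (5) and (7),
$$\mathbb P(\sigma\le H)\le2\Gamma^3(H+L)\big[2L(2^{-k/\tau}+f_\tau)+\ell(B)+b(k)\big].\tag{8}$$
For $t\ge2k$, Lemma 2(b) and (6) also give the coverage bound
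$$\mathbb P\big((s_t,a_t)\in\cdot\,,\ \sigma>t\big)\le\Gamma^3\,\mu\otimes\beta.\tag{9}$$

**Step 4: generalization on blocks.** Let $I_t$ indicate that step $t$ of the log is kept. For $\pi\in\Pi$, define
$$X_\pi=\min\Big\{1,\sum_{t<2k}I_tg_\pi(s_t)\Big\},\qquad\psi_\pi(s)=\mathbb E^\beta_s\min\Big\{1,\sum_{j<k}1\{T>j+k+1\}\,g_\pi(s_j)\Big\}.$$
The variable $X_\pi$ is determined by the log up to time $3k$. Consider its $n=\lfloor N/4k\rfloor\ge N/8k$ shifts by multiples of $4k$. The underlying segments are separated by $k$ steps. By the Markov property, replacing them one at a time by independent copies changes their joint law by at most $nb(k)$ in total variation.

We have $\mathbb Ee^{-X_\pi}\le e^{-\mathbb EX_\pi/2}$, and the shifts sum to at most $\mathcal E(\pi)$. Markov's inequality and a union bound show that, with probability at least $1-\delta-Nb(k)$,
$$\mathbb EX_\pi\le\frac{16k}N\big(\mathcal E(\pi)+\log(|\Pi|/\delta)\big)\qquad\text{for all }\pi\in\Pi.\tag{10}$$

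Looking at the log from time $0$ gives $\mu\psi_\pi\le\mathbb EX_\pi$. Looking at it from the first restart gives $\mathbb P^\beta_\mu(T\le k)\,d_0\psi_\pi\le\mathbb EX_\pi$. Since
$$\mathbb P^\beta_\mu(T\le k)=\frac1L\sum_{j<k}d_0V_j\ge\frac k{2L},$$
the bounds (6) imply
$$\sum_{0\le i\le H/k}\rho_i\psi_\pi\le4\Gamma^2\,\frac{H+L}k\,\mathbb EX_\pi.\tag{11}$$

**Step 5: transfer to the learned policy.** Fix a log satisfying (10) and a policy $\hat\pi\in\Pi$, and write $g=g_{\hat\pi}$. Let $\mathbb P$ follow the tilt of $\pi_k$ before $\sigma$ and the tilt of $\hat\pi$ afterwards. Let $\mathbb Q$ follow the tilt of $\hat\pi$ throughout. Both processes carry the coins of Step 2.

A common tilt increases $\mathsf h^2$ by at most a factor $\Lambda$. Indeed, multiplying root densities by $\sqrt{w_t}$ expands $L^2$ distances by at most $\sqrt\Lambda$ and leaves their norms at least one. Normalization is then the projection onto the unit ball, which is nonexpansive. Thus $h_t\le\Lambda g(s_t)1\{t<\sigma\}$ in Lemma 3.

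Within a block, reindexed from zero, let
$$\Delta_j=\min\Big\{1,\sum_{u\le j}g(s_u)\Big\}-\min\Big\{1,\sum_{u<j}g(s_u)\Big\}\ge0.$$
Given that the block starts at $s$, Lemma 2(b) yields
$$\mathbb E[\Delta_j;\ j\text{ regular}]\le\frac{\Gamma}{V_k(s)}\,\mathbb E^\beta_s[\Delta_j;\ T>j+k+1].$$
On each side the events are nested in $j$, so summing over $j<k$ reconstructs the truncated sums. The right side sums to $\Gamma\psi_{\hat\pi}(s)/V_k(s)$. Summing over blocks and using Lemma 3, (10) and (11),
$$\mathsf h^2(\mathbb P,\mathbb Q)\le12\Lambda\Gamma\sum_i\rho_i\psi_{\hat\pi}\le768\,\Gamma^4(H+L)\,\frac{\mathcal E(\hat\pi)+\log(|\Pi|/\delta)}N .$$
By (1) and (8), for a suitable absolute constant $c$,
$$\mathbb Q(T\le H)\le2\mathbb P(\sigma\le H)+4\mathsf h^2(\mathbb P,\mathbb Q)\le\iota.$$

For $2k\le t<H$, inequality (9) gives $\mathbb E_{\mathbb P}[1-r_t]\le\Gamma^3(1-\bar r)+\iota/2$. The first $2k$ steps cost at most $2k/H$ in average reward, and passing to $\mathbb Q$ costs at most $\sqrt{\iota/2}$ by (1). This proves the return bound for $\iota\le1$. For $\iota>1$ it is trivial.

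**Step 6: maximum likelihood.** Trimming looks into the future, so we enlarge the filtration. Let $\mathcal G_t$ be generated by $I_0,\dots,I_t$ and the log up to $s_t$, including its failure records.

On $\{I_t=1\}$, the transitions $t,\dots,t+k$ contain no failure. All earlier indicators are then functions of the log up to $s_t$. By the Markov property, on this event the conditional law of $a_t$ given $\mathcal G_t$ is $\pi_k(\cdot|s_t)$. For each $\pi\in\Pi$, the partial products of
$$\prod_{t\text{ kept}}\sqrt{\frac{\pi(a_t|s_t)}{\pi_k(a_t|s_t)}}\;e^{g_\pi(s_t)}$$
therefore form a nonnegative supermartingale, because $(1-g)e^g\le1$.

With probability at least $1-\delta$, the full product is at most $|\Pi|/\delta$ for every $\pi\in\Pi$. If $\pi_k\in\Pi$, the maximum likelihood estimator has likelihood ratio at least one. Hence $\mathcal E(\hat\pi)\le\log(|\Pi|/\delta)$. ∎

### C.6 Proof of Proposition 1

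A nonincreasing sequence $u$ with $u_0=1$ that is eventually zero defines a deterministic *corridor*. Its states are the indices $i\ge0$ with $u_i>0$. The behavior advances from $i$ with probability $u_{i+1}/u_i$ and otherwise takes a fatal action. Every action is fatal at the last state. Failures are $(\tau,p)$-local exactly when
$$u_{i+\tau}-u_{i+\tau+1}\le pu_i\qquad\text{for all }i\ge0.\tag{12}$$

**Part 1.** Put $u_j=1$ for $j\le0$ and $u_{j+1}=(u_j-pu_{j-\tau})_+$ for $j\ge0$. This sequence satisfies (12) and the stated condition at the initial state $0$.

Suppose it were always positive. The ratios $x_j=u_{j+1}/u_j$ would equal $1$ for $j<0$ and satisfy
$$x_j=1-\frac p{x_{j-1}\cdots x_{j-\tau}}\qquad(j\ge0).$$
By induction they would be nonincreasing. Their limit would solve $x^\tau(1-x)=p$ in $[0,1]$, which is impossible for $p>p_c$. The corridor is therefore finite, and every policy fails in bounded time.

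**Part 2.** Let $\kappa=\theta_-/\theta_+$ and
$$u_j=\theta_-^j\,\frac{1-\kappa^{k+1-j}}{1-\kappa^{k+1}}\qquad(0\le j\le k+1),$$
with $u_j=0$ afterwards. On this range $u_j$ is a linear combination of $\theta_-^j$ and $\theta_+^j$. Thus (12) is an equality for $i+\tau\le k$, and its left side vanishes otherwise. Also $u_j\le\theta_-^j$ and $u_k\ge(1-\kappa)\theta_-^k$.

Add an initial state $o$. There the behavior stays with probability $x$, enters the corridor with probability $q=\min\{1-x,\ p-x^\tau(1-x)\}>0$, and otherwise takes a fatal action. Then
$$\mathbb P^\beta_o(T=\tau+1)\le x^\tau(1-x)+q\le p.$$
The recursion $V_{j+1}(o)=xV_j(o)+qu_j$ shows that $o$ is healthy and that $V_{k+1}(o)\le x^k\big(1+\frac{x}{x-\theta_-}\big)$.

At each step spent in $o$, the policy $\pi_k$ therefore enters the corridor with probability
$$\frac{qu_k}{V_{k+1}(o)}\ge\frac1K\Big(\frac{\theta_-}{x}\Big)^k,$$
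where $K$ does not depend on $k$. It fails within $k+1$ further steps.

**Part 3.** Let $\mathcal S=\{0,\dots,d\}$, with $d_0(i)=1/N$ for $i\ge1$ and the remaining mass at $0$. Fix $y_0=0$ and an unknown $y\in\{0,1\}^d$. The actions are $0$, $1$ and *quit*. At state $s$, action $y_s$ leads to a fresh draw from $d_0$, and the other actions are fatal. The behavior quits with probability $1/L$ and otherwise plays $y_s$.

The logged states are independent, and $V_j\equiv(1-1/L)^j$. Hence $b(k)=f_\tau=\ell(1)=0$ and $V_k\ge\frac12$. The policy $\pi_k$ plays $y$, so a class of size $2^d$ is realizable.

Draw $y$ uniformly. Let $J$ be the number of nonzero states at which the log records no action, so that $\mathbb EJ=d(1-1/N)^N\ge d/4$. Draw the first $H$ deployment states in advance. By concavity, they include one of these $J$ states with probability
$$1-(1-J/N)^H\ge\frac Jd\big(1-e^{-Hd/N}\big).$$
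An agent that is still alive at the first such state fails there with probability at least $\frac12$. Its failure probability, averaged over $y$, is therefore at least
$$\tfrac18\big(1-e^{-Hd/N}\big)\ge\tfrac1{16}\min\{1,Hd/N\}.$$
Some $y$ attains this bound. ∎
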